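\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}{Problem}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nnz}{{\rm nnz}}
\DeclareMathOperator{\tr}{tr}

\title{Quantum multigrid by leverage score sampling:\\ vector solutions at the average condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard quantum method for obtaining the solution of $Ax=b$ as a classical vector costs the dimension times the condition number. We show that the condition number can be replaced by an average. Suppose that the system is consistent, that $A$ has full column rank and a block-encoding with normalization $\alpha$, and that a bound $\Lambda\ge\alpha\sum_i 1/\sigma_i(A)$ is known. We compute the solution to relative error $\eps$ with $\tO(\Lambda/\eps)$ queries. Up to logarithmic factors, this is optimal for every spectrum prescribed within constant factors. For an explicitly given matrix, a quantum computer with QRAM needs time $\tO(\nnz(A)+\Lambda)$, with polylogarithmic dependence on $1/\eps$. For least squares and ridge regression the corresponding time bound holds up to a factor $\Lambda^{o(1)}$.

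As a consequence, for every symmetric $n\times n$ matrix $H$ with $\|H\|\le1$ and $O(1)$ nonzero entries per row, and for $99\%$ of the shifts $z\in[-1,1]$, the system $(H-zI)x=b$ is solved in time $\tO(n)$ with QRAM. Krylov methods and the standard quantum method give quadratic bounds here. Our algorithm is a multigrid method whose grids are chosen by quantum leverage score sampling.
\end{abstract}

\section{Introduction}

Quantum linear system solvers \cite{HHL,Amb12,BHK} return the solution as a quantum state, in time roughly proportional to the condition number $\kappa$. Many applications need the solution vector itself. Reading out $d$ amplitudes takes about $d$ preparations of the state, so the total cost is about $d\kappa$. For a sparse square matrix, a classical Krylov method is already this fast.

Shao \cite{Shao} gave a quantum algorithm for leverage score sampling from a block-encoding, and applied it to ridge regression with vector output. He samples the data rows of the regularized matrix $\binom{A}{\lambda I}$. The cost contains the worst-case factor $\alpha/\lambda$, where $\alpha$ is the normalization of the block-encoding, and he asks whether this factor can be removed.

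In this paper we sample the other block, the rows of the regularizer. Doing so at all scales produces nested sets of coordinates, which act as the grids of a multigrid method. Expensive quantum circuits are then needed only on small grids. As a result, each singular value is paid for once, instead of the smallest one being paid for $d$ times.

\subsection{Main result}

Let $A\in\R^{n\times d}$ have singular values $\sigma_1\ge\dots\ge\sigma_d>0$ and a block-encoding with normalization $\alpha$. Define
\begin{equation}\label{eq:Lambda}
\Lambda(A):=\sum_{i=1}^d\frac{\alpha}{\sigma_i},\qquad\text{so that}\qquad d\le\Lambda(A)\le \frac{d\alpha}{\sigma_d}.
\end{equation}
We regard $\Lambda(A)/d$ as the average condition number. Our algorithms are given a number $\Lambda\ge\max(2,\Lambda(A))$. All time bounds assume quantum-readable classical memory (QRAM) and unit-cost classical arithmetic.

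\begin{prob}\label{prob:system}
Given $A$ of full column rank, $b=Ax$ and $\eps\in(0,1)$, output a classical vector $\tilde x$ with $\|\tilde x-x\|\le\eps\|x\|$.
\end{prob}

\begin{thm}[Informal version of Theorems \ref{thm:main} and \ref{thm:lower}]\label{thm:intro1}
Problem \ref{prob:system} can be solved with $\tO(\Lambda/\eps)$ uses of block-encodings of $A$ and $b$, and as many other operations. For $\eps\le1/60$ and any spectrum prescribed within constant factors, $\Omega(\Lambda(A)/\eps)$ uses of the block-encoding of $A$ are necessary.
\end{thm}

The previous upper bound is $\tO(d\alpha/(\sigma_d\eps))$. The difference can be a factor of almost $d$. If $\sigma_{d+1-k}=\alpha k/d$ for all $k$, then $d\alpha/\sigma_d=d^2$, while $\Lambda(A)=O(d\log d)$. Singular values with a bounded density near zero are common, as Corollary \ref{cor:intro} shows.

\begin{thm}[Informal version of Theorem \ref{thm:explicit}]\label{thm:intro2}
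If $A$ and $b$ are given explicitly, Problem \ref{prob:system} can be solved in quantum time $\tO(\nnz(A)+\Lambda)$, with polylogarithmic dependence on $1/\eps$. Here $\alpha$ may be either $\|A\|_F$ or $\sqrt{\|A\|_1\|A\|_\infty}$, and the time includes building all data structures.
\end{thm}

\begin{cor}[Informal version of Corollary \ref{cor:examples}]\label{cor:intro}
Let $H$ be any symmetric $n\times n$ matrix with $\|H\|\le1$ and at most $s$ nonzero entries per row. For $99\%$ of the shifts $z\in[-1,1]$ and every $b$, the system $(H-zI)x=b$ is solved in quantum time $\tO(sn)$. For $99\%$ of the $n\times n$ Gaussian matrices $G$ and every $b$, the system $Gx=b$ is solved in quantum time $\tO(n^2)$.
\end{cor}

Nothing is assumed about the sparsity pattern or the spectrum of $H$. The shifted matrix is in general indefinite, and its condition number is $\Omega(n)$ for every $z$ if the eigenvalues of $H$ are equally spaced in $[-1,1]$. Discretized Helmholtz equations have this shifted form. Table \ref{tab} compares the bounds. We do not prove classical time lower bounds.

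\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
 & {\bf Classical} & {\bf Solve and read out} & {\bf This paper}\\ \hline
Block-encoding queries & -- & $\tO(d\alpha/(\sigma_d\eps))$ & $\widetilde\Theta(\Lambda(A)/\eps)$\\ \hline
$H-zI$, $s=O(1)$, most $z$ & $O(n^2)$ \cite{PS75} & $\tO(n^2)$ & $\tO(n)$\\ \hline
Dense Gaussian matrix & $O(n^\omega)$ & $\tO(n^{2.5})$ & $\tO(n^2)$\\ \hline
\end{tabular}
\caption{Costs of computing a vector solution. The last two rows give running times, with QRAM in the quantum columns. The matrix multiplication exponent is $\omega$; a recent preprint gives $\omega\le9/4$ \cite{OAI}.}
\label{tab}
\end{table}

As an application we treat the regression problem studied in \cite{Shao}.

\begin{prob}\label{prob:ridge}
Given $A$, $b$ and $\lambda\ge0$, approximately minimize $Z(x)=\|Ax-b\|^2+\lambda^2\|x\|^2$ and output the result as a classical vector.
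\end{prob}

\begin{thm}[Informal version of Theorem \ref{thm:ridge}]\label{thm:intro3}
Let $A$ and $b$ be given explicitly, with $A$ of full column rank if $\lambda=0$. Given a bound $\Lambda\ge(\alpha+\lambda)\sum_{i=1}^d(\sigma_i^2+\lambda^2)^{-1/2}$, Problem \ref{prob:ridge} can be solved to high accuracy in quantum time $\tO(\nnz(A)+\Lambda)\cdot2^{O(\sqrt{\log\Lambda})}$.
\end{thm}

For matrices of full column rank, one can take $\Lambda=2\Lambda(A)$ for every $\lambda$, so the factor $\alpha/\lambda$ disappears. For low-rank matrices $\Lambda$ is of order $d\alpha/\lambda$, and we claim no gain over \cite{Shao}.

Here is the idea. Solving a consistent system amounts to finding a null vector $v$ of an augmented matrix $B$. Put $M=B^TB$. For any diagonal $D\succeq0$ with $M+D$ invertible,
\[
v=(M+D)^{-1}Dv,
\]
so $v$ is determined by its entries on the support of $D$. Sampling the rows of $\delta I$ by their leverage scores in $\binom{B}{\delta I}$ gives $M+D\approx M+\delta^2I$. The support of $D$ has roughly as many elements as there are singular values below $\delta$. A circuit of cost $\tO(1/\delta)$ maps the entries of $v$ on this support to its entries on the support for $2\delta$, with constant amplitude. Reading them out costs about (support size)$/\delta$, and the sum over dyadic scales is $\tO(\Lambda)$. Errors grow only by a factor $1+O(1/\log\Lambda)$ from one scale to the next.

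\subsection{Related works}

The baseline in Table \ref{tab} combines a quantum linear solver with tomography \cite{KP-IPM,vACGN,CGdW}, and with iterative refinement when the matrix is explicit \cite{Saito}. Variable-time amplitude amplification \cite{Amb12} already spends different amounts of time on different singular values, but its output is a state. Bravo-Prieto, Harrow and Kothari \cite{BHK} recently determined the worst-case query complexity of preparing that state for sparse matrices; it is linear in $\kappa$.

Vector outputs without a condition number are known for Laplacian systems \cite{AdW} and for tall regression problems \cite{AG,SYZ,LJ}. The latter algorithms reduce the number of rows and then solve a system in $d$ unknowns classically, so they do not help for square matrices. Deiml and Peterseim \cite{DP} use a multilevel preconditioner in a quantum finite element method. Their hierarchy comes from a mesh, and they output functionals of the solution. On the classical side, averaged condition numbers appear in \cite{DMY,DS}. Those algorithms remove the effect of a few \emph{large} singular values, whereas ours addresses the small ones.

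Several ingredients are borrowed. We estimate leverage scores through the polar factor, as in \cite{Shao}. Appending the column $b/t$ and searching over $t$ follows Dalzell \cite{Dal}. Chains of matrices $M+\delta^2I$ are used for row sampling in \cite{LMP,KLMMS}, and repeated resampling is analysed in \cite{KPPS}. Recovering low-frequency vectors from sampled coordinates is studied in \cite{PTGV}. The coarse-to-fine sweep is modelled on multigrid \cite{Brandt}, and Section \ref{sec:ridge} uses the Woodbury identity recursively, in the spirit of \cite{DMY}. What is new, to our knowledge, is the sampled hierarchy as a means of reading out a solution, the quantum transfer between its levels, and the resulting bounds.

\subsection{Outline of this paper}

Section \ref{sec:prelim} collects the tools. Section \ref{sec:main} builds the grids and proves the main upper bound. Section \ref{sec:app} treats explicit systems and ridge regression. Section \ref{sec:lower} proves the lower bound.

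\medskip\noindent{\bf Notation.}
We write $e_i$ for the standard basis vectors, $A^+$ for the pseudoinverse and $\nnz(A)$ for the number of nonzero entries. The norms $\|A\|$, $\|A\|_F$, $\|A\|_1$, $\|A\|_\infty$ are the operator norm, the Frobenius norm, and the largest absolute column and row sums. For a vector $u$, $|u|$ is its entrywise absolute value and $\|u\|_M^2=u^TMu$. The failure probability is $p$. The notation $\tO$ hides polylogarithmic factors in the dimensions, in $\Lambda$, and in the inverses of the accuracy and of $p$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum subroutines}

We use the model of \cite{CGdW}. A classical computer runs quantum circuits and writes to a classical memory that the circuits can read in superposition. A memory access costs polylogarithmic time. We do not analyse classical round-off.

\begin{defn}
A unitary is a \emph{block-encoding of $C$ with normalization $a$} if its top-left block is $C/a$. A vector is treated as a matrix with one column. A \emph{use} of a block-encoding may be controlled or inverted.
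\end{defn}

We rely on the following standard rules \cite{GSLW}. Normalizations multiply under products. They add under sums and under assembling a constant number of blocks. A normalization can always be increased. A vector $u$ stored in memory has a block-encoding with normalization $\|u\|$, and a stored diagonal matrix $0\preceq D\preceq I$ has one with normalization $1$. Both cost $\tO(1)$ per use, after a setup time nearly linear in the size of the support.

\begin{lem}[\cite{GSLW}; see also {\cite[Proposition 6]{Shao}}]\label{lem:qsvt}
Let $C$ have a block-encoding with normalization $a$. The following block-encodings can be implemented to error $\xi$, with $O((a/\delta)\log(a/\delta\xi))$ uses of it and a proportional number of other gates, up to logarithmic factors.
\begin{enumerate}
\item If $C^TC\succeq\delta^2I$: the polar factor $C(C^TC)^{-1/2}$ with normalization $1$, and $C^+$ with normalization $O(1/\delta)$.
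\item If $\|C\|\le\delta\le a$: the matrix $C$ with normalization $2\delta$.
\end{enumerate}
\end{lem}

We nest these constructions only to constant depth. Taking $\xi$ inverse polynomial in the total number of operations and in $1/p$ therefore changes all output distributions negligibly \cite[Lemma 22]{GSLW}, and costs only logarithmic factors. From now on we treat these block-encodings as exact.

\begin{lem}[\cite{KP-GD}, {\cite[Lemma 50]{GSLW}}]\label{lem:explicit}
Let $A$ be given by its nonzero entries, and let $\alpha$ be $\|A\|_F$ or $\sqrt{\|A\|_1\|A\|_\infty}$. After $\tO(\nnz(A)+n+d)$ preprocessing, $A$ has a block-encoding with normalization $\alpha$ and cost $\tO(1)$.
\end{lem}

The next lemma is known \cite{KP-IPM,vACGN,CGdW}. We include a proof because we need it for subnormalized vectors with small support.

\begin{lem}[Tomography]\label{lem:tomo}
Let $y$ be a real vector supported on a known set $S$, with a block-encoding of normalization $1$. With probability $1-p$ we can compute $\tilde y$ supported on $S$ with $\|\tilde y-y\|\le\eta$, using the block-encoding $\tO(|S|/\eta)$ times and as many other operations.
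\end{lem}

\begin{proof}
Prepare and measure the encoded vector $L$ times. Outcome $i$, with the ancillas in the zero state, has probability $\pi_i=y_i^2$. If $\hat\pi_i$ is its frequency, then
\[
\E\sum_i(\sqrt{\hat\pi_i}-\sqrt{\pi_i})^2\le\sum_{i:\pi_i>0}\frac{\E(\hat\pi_i-\pi_i)^2}{\pi_i}\le\frac{|S|}{L}.
\]
So $L=O(|S|)$ measurements give a vector $g=\sqrt{\hat\pi}$ of norm at most $1$ that is within any fixed constant of $|y|$, with probability $0.99$. The same procedure applied to $y+g$ gives an estimate $h$ of $|y+g|$. Since $y=\big|y+|y|\big|-|y|$,
\[
\|h-g-y\|\le\big\|h-|y+g|\big\|+2\big\|g-|y|\big\|.
\]
We can thus estimate $y$ within $1/12$ with probability $0.9$. Repeat logarithmically many times, and return an estimate that is within $1/6$ of more than half of the estimates. Its error is at most $1/4$ with high probability.

Now suppose that $\|y-\tilde y\|\le\gamma\le1$, starting from $\tilde y=0$ and $\gamma=1$. The vector $y-\tilde y$ has a block-encoding with normalization $3$. Lemma \ref{lem:qsvt} lowers this to $2\gamma$ at the price of $\tO(1/\gamma)$ uses. Estimating $(y-\tilde y)/2\gamma$ within $1/4$ then halves $\gamma$. Continue until $\gamma\le\eta$.
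\end{proof}

\subsection{Leverage scores of the regularizer}

The leverage score of a row of a matrix $C$ of full column rank is the squared norm of that row of the polar factor $C(C^TC)^{-1/2}$. Let $B$ have $m$ columns, let $M=B^TB$, and let $D\succeq0$ be diagonal with $M+D\succ0$. The leverage scores of the last $m$ rows of $\binom{B}{D^{1/2}}$ are
\begin{equation}\label{eq:tau}
\tau_i=D_{ii}\,\big[(M+D)^{-1}\big]_{ii},\qquad 1\le i\le m.
\end{equation}
For $D=\delta^2I$ their sum is
\[
N(\delta):=\delta^2\tr(M+\delta^2I)^{-1},
\]
a smoothed count of the singular values below $\delta$. Throughout the paper we put
\[
J=\lceil\log_2\Lambda\rceil,\qquad\delta_j=2^{-j},\qquad\zeta=\frac1{2J}.
\]

\begin{lem}\label{lem:sum}
Suppose that $\dim\ker B\le1$ and that the reciprocals of the nonzero singular values of $B$ sum to at most $\Lambda$. Then $\sum_{j=0}^JN(\delta_j)/\delta_j\le8\Lambda$.
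\end{lem}

\begin{proof}
A singular value $\sigma>0$ contributes
\[
\sum_j\frac{\delta_j}{\sigma^2+\delta_j^2}\le\sum_{\delta_j\le\sigma}\frac{\delta_j}{\sigma^2}+\sum_{\delta_j>\sigma}\frac1{\delta_j}\le\frac4\sigma .
\]
The kernel contributes at most $\sum_{j\le J}2^j\le4\Lambda$.
\end{proof}

We also need the matrix Bernstein inequality \cite{Tropp}. If $Y_i$ are independent symmetric $m\times m$ matrices with mean zero, $\|Y_i\|\le L$ and $\|\sum_i\E Y_i^2\|\le\nu$, then
\begin{equation}\label{eq:bern}
\Pr\Big(\Big\|\sum_iY_i\Big\|\ge\zeta\Big)\le2m\exp\Big(-\frac{\zeta^2/2}{\nu+L\zeta/3}\Big).
\end{equation}

\section{Quantum multigrid by leverage score sampling}\label{sec:main}

\subsection{Constructing the grids}

Let $B$ be as in Lemma \ref{lem:sum}, with $m$ columns and $M=B^TB$. We construct diagonal matrices $D_0,\dots,D_J$ and write
\[
S_j=\{i:(D_j)_{ii}>0\},\qquad B_j=\binom{B}{D_j^{1/2}},\qquad M_j=B_j^TB_j=M+D_j.
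\]
The set $S_j$ is the grid at level $j$.

\begin{algorithm}[h]
\caption{Constructing the grids}\label{alg:grids}
\begin{algorithmic}[1]
\REQUIRE A block-encoding of $B$, the bound $\Lambda$, and a threshold $\theta$.
\ENSURE Diagonal matrices $D_0,\dots,D_J$.
\STATE Set $D_0=I$.
\FOR{$j=0,\dots,J-1$}
\STATE For each $i\in S_j$, estimate the score \eqref{eq:tau} for $D=D_j$ within $\theta/4$. Call $i$ \emph{heavy} if the estimate is at least $\theta/2$, and \emph{light} otherwise.
\STATE Form $D_{j+1}$ from $D_j$. Divide each heavy entry by $4$. Independently keep each light entry unchanged with probability $1/4$, and set it to zero otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:grids}
Let $B$ satisfy the assumptions of Lemma \ref{lem:sum} and have a block-encoding with normalization at most $2$ and cost $T\ge1$. In cost $\tO(T\Lambda)$, with probability $1-p$, we can compute diagonal matrices $I=D_0\succeq D_1\succeq\dots\succeq D_J\succeq0$ such that
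\begin{enumerate}
\item[(a)] $(1-\zeta)(M+D_j/4)\preceq M_{j+1}\preceq(1+\zeta)(M+D_j/4)$ for $j<J$;
\item[(b)] $\frac12(M+\delta_j^2I)\preceq M_j\preceq2(M+\delta_j^2I)$ for $j\le J$;
\item[(c)] $\sum_{j=0}^J|S_j|/\delta_j=\tO(\Lambda)$.
\end{enumerate}
\end{prop}

\begin{proof}
Note that $m\le2\Lambda+1$. Put $R=\lceil\log_2(2/p)\rceil$ and $q=p/(8JR2^J)$. Run Algorithm \ref{alg:grids} with
\[
\theta=\frac{\zeta^2}{8\ln(2m/q)},
\]
so that $1/\theta=\tO(1)$. Entries never increase, which gives the ordering of the $D_j$.

\emph{(a) implies (b).} Suppose that $l(M+\delta_j^2I)\preceq M_j\preceq u(M+\delta_j^2I)$ with $l\le1\le u$. Then $M+D_j/4=\frac34M+\frac14M_j$ lies between $l$ and $u$ times $M+\delta_{j+1}^2I$. So each step multiplies $l$ by $1-\zeta$ and $u$ by $1+\zeta$. Finally, $(1-\zeta)^J\ge1/2$ and $(1+\zeta)^J\le2$.

\emph{One step.} Say that step $j$ fails if one of its estimates is inaccurate or if (a) is violated. Assume that no earlier step failed. Then $M_j\succeq\delta_j^2I/2$. Since $D_j\preceq I$, the matrix $B_j$ has normalization at most $3$. By Lemma \ref{lem:qsvt}, its polar factor costs $\tO(T/\delta_j)$.

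Apply the transpose of the polar factor to the basis vector of a regularizer row $i$. The ancillas are found in the zero state with probability $\tau_i$, as in \cite[Theorem 10]{Shao}. With $O(\theta^{-2}\log(m/q))$ repetitions per row, all estimates are accurate except with probability $q$. The step costs $\tO(T|S_j|/\delta_j)$. If the estimates are accurate, light indices have $\tau_i\le\theta$ and heavy ones have $\tau_i\ge\theta/4$.

Let $K=M+D_j/4\succeq M_j/4$. For light $i$, let $X_i=(D_j)_{ii}K^{-1/2}e_ie_i^TK^{-1/2}$, and let $\chi_i$ indicate that $i$ is kept. Then
\[
K^{-1/2}(M_{j+1}-K)K^{-1/2}=\sum_{i\text{ light}}\big(\chi_i-\tfrac14\big)X_i,\qquad\|X_i\|\le4\theta,\qquad\sum_iX_i\preceq4I.
\]
So \eqref{eq:bern} applies with $L=3\theta$ and $\nu=\frac3{16}\cdot4\theta\cdot4=3\theta$. It shows that (a) is violated with probability at most $2m\exp(-\zeta^2/8\theta)=q$. Altogether, some step fails with probability at most $2Jq$.

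\emph{Sizes.} However the indices are classified, the conditional expectation of $D_{j+1}$ is $D_j/4$. Hence $\E D_j=\delta_j^2I$. Let $h_j$ be the number of heavy indices in step $j$. If no step fails, then by (b)
\[
h_j\le\frac4\theta\tr\big(D_jM_j^{-1}\big)\le\frac8\theta\tr\big(D_j(M+\delta_j^2I)^{-1}\big).
\]
The right side is always nonnegative and has expectation $8N(\delta_j)/\theta$. Therefore
\[
\E h_j\le8N(\delta_j)/\theta+2Jqm .
\]
Put $a_j=\E|S_j|/\delta_j$. From $\E|S_{j+1}|\le\E|S_j|/4+\E h_j$ we get $a_{j+1}\le a_j/2+2\E h_j/\delta_j$. Summing over $j$ and using Lemma \ref{lem:sum},
\[
\sum_{j=0}^Ja_j\le2m+4\sum_{j<J}\frac{\E h_j}{\delta_j}\le3m+\frac{256\Lambda}\theta .
\]
Abort the run as soon as the partial sum of $|S_j|/\delta_j$ exceeds twice this bound, and try again, up to $R$ times. By Markov's inequality, all runs abort with probability at most $2^{-R}\le p/2$. Some run contains a failed step with probability at most $2JqR\le p/2$. Otherwise the first completed run satisfies (a)--(c). Every run costs $\tO(T\Lambda)$.
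\end{proof}

\subsection{Moving between grids}

We will need matrices of the form $FC^+$ that have small norm although $C^+$ is large. Multiplying block-encodings of $F$ and $C^+$ would give the normalization of $C^+$. The next lemma avoids this loss by using the construction behind the generalized singular value decomposition \cite{PS81}.

\begin{lem}\label{lem:quot}
Let $C$ and $F$ have the same number of columns, and block-encodings with normalization $O(1)$ and cost $T$. Suppose that $C^TC\succeq\delta^2I$ and $F^TF\preceq\beta^2C^TC$, where $\beta\ge1$. Then $FC^+$ has a block-encoding with normalization $O(\beta)$ and cost $\tO(T/\delta)$.
\end{lem}

\begin{proof}
Take the polar decomposition
\[
\binom{C}{F/\beta}=\binom{Q_1}{Q_2}G,\qquad G^2=C^TC+F^TF/\beta^2 .
\]
Since $G\succeq\delta I$, Lemma \ref{lem:qsvt} encodes $Q_1$ and $Q_2$ with normalization $1$ in cost $\tO(T/\delta)$. Since $G^2\preceq2C^TC$, we have $Q_1^TQ_1=G^{-1}C^TCG^{-1}\succeq I/2$. So $Q_1^+$ can be encoded with normalization $O(1)$ from $\tO(1)$ uses of $Q_1$. Finally $C^+=G^{-1}Q_1^+$, and hence $FC^+=\beta Q_2Q_1^+$.
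\end{proof}

\subsection{The solver}

Dividing $A$ and $b$ by $\alpha$, we may assume that $\alpha=1$. We first suppose that a bound $t\ge\|x\|$ is known.

\begin{algorithm}[h]
\caption{A quantum multigrid solver}\label{alg:solve}
\begin{algorithmic}[1]
\REQUIRE Block-encodings of $A$ and $b=Ax$, bounds $\Lambda\ge\Lambda(A)$ and $t\ge\|x\|$, and $\eta\in(0,1]$.
\ENSURE A vector $\tilde x$ with $\|\tilde x-x\|\le\eta t$.
\STATE Apply Proposition \ref{prop:grids} to $B=(A,\,-b/t)$ to obtain $D_0,\dots,D_J$.
\STATE Set $D_{J+1}=\delta_{J+1}^2e_{d+1}e_{d+1}^T$ and $\tilde y_{J+1}=e_{d+1}$.
\FOR{$j=J,J-1,\dots,0$}
\STATE Let $P_j=\frac12D_j^{1/2}M_{j+1}^{-1}D_{j+1}^{1/2}$. By tomography on $S_j$, compute $\tilde y_j$ with $\|\tilde y_j-P_j\tilde y_{j+1}\|\le\eta/(2J+2)$.
\ENDFOR
\STATE Return $t$ times the first $d$ entries of $\tilde y_0$.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:solve}
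Let $A$ have full column rank and a block-encoding with normalization $1$. Let $b=Ax$ have a block-encoding with normalization $\|b\|$, and let both cost at most $T\ge1$. Given $\Lambda\ge\max(2,\Lambda(A))$ and $t\ge\|x\|$, Algorithm \ref{alg:solve} returns $\tilde x$ with $\|\tilde x-x\|\le\eta t$, with probability $1-p$ and in cost $\tO(T\Lambda/\eta)$.
\end{prop}

\begin{proof}
Since $\|b\|/t\le1$, the matrix $B$ has normalization at most $2$. Its kernel is spanned by
\[
v=\binom{x/t}{1},\qquad\|v\|^2\le2 .
\]
The matrix $A^TA$ is a principal submatrix of $M=B^TB$. By Cauchy interlacing, $\sigma_i(B)\ge\sigma_i(A)$ for $i\le d$. So Proposition \ref{prop:grids} applies.

\emph{The coarsest level.} Every $u\in\R^{d+1}$ can be written as $u=\binom w0+cv$, and then $\|u\|^2\le3(\|w\|^2+c^2)$. Since $\sigma_d(A)\ge1/\Lambda\ge\delta_J$,
\[
u^TM_{J+1}u=\|Aw\|^2+\delta_{J+1}^2c^2\ge\delta_{J+1}^2\|u\|^2/3 .
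\]
Thus $\delta_J^2I\preceq12M_{J+1}$. With (b), this gives $D_J\preceq2(M+\delta_J^2I)\preceq26M_{J+1}$. For $j<J$, property (a) gives
\begin{equation}\label{eq:ratio}
D_j\preceq4(M+D_j/4)\preceq\frac4{1-\zeta}M_{j+1}.
\end{equation}
So for all $j\le J$ we have
\begin{equation}\label{eq:hyp}
M_{j+1}\succeq\delta_{j+1}^2I/3\qquad\text{and}\qquad D_j\preceq26M_{j+1}.
\end{equation}

\emph{The exact recursion.} Put $y_j=D_j^{1/2}v/\delta_j$. Then $y_{J+1}=e_{d+1}$ and $y_0=v$. From $Mv=0$ we get $M_{j+1}^{-1}D_{j+1}v=v$, and therefore
\[
P_jy_{j+1}=\frac{D_j^{1/2}v}{2\delta_{j+1}}=y_j .
\]
Moreover, for $j\le J$, property (b) gives $\|y_j\|^2=v^TM_jv/\delta_j^2\le2\|v\|^2\le4$.

\emph{Stability.} For $j<J$, by \eqref{eq:ratio} and $D_{j+1}\preceq M_{j+1}$,
\[
\|P_j\|\le\tfrac12\big\|D_j^{1/2}M_{j+1}^{-1/2}\big\|\,\big\|M_{j+1}^{-1/2}D_{j+1}^{1/2}\big\|\le(1-\zeta)^{-1/2}.
\]
Hence every product of consecutive matrices among $P_0,\dots,P_{J-1}$ has norm at most $(1-\zeta)^{-J/2}\le\sqrt2$. Let $g_k=\tilde y_k-P_k\tilde y_{k+1}$ be the tomography error at level $k$. Since $\tilde y_{J+1}=y_{J+1}$,
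\[
\tilde y_j-y_j=\sum_{k=j}^JP_jP_{j+1}\cdots P_{k-1}\,g_k,\qquad\text{so}\qquad\|\tilde y_j-y_j\|\le\frac{\sqrt2\,(J+1)\,\eta}{2J+2}\le\eta .
\]
The case $j=0$ is the claimed accuracy. We also get $\|\tilde y_j\|\le3$ for all $j$.

\emph{Cost.} Since $B_{j+1}^+=M_{j+1}^{-1}(B^T,\,D_{j+1}^{1/2})$, the matrix $2P_j$ consists of the last $d+1$ columns of $D_j^{1/2}B_{j+1}^+$. By \eqref{eq:hyp} and Lemma \ref{lem:quot}, it has a block-encoding with normalization $O(1)$ and cost $\tO(T/\delta_j)$. The same then holds for the vector $P_j\tilde y_{j+1}$, which is supported on $S_j$. By Lemma \ref{lem:tomo}, level $j$ costs $\tO(T|S_j|/(\delta_j\eta))$. By (c), the total is $\tO(T\Lambda/\eta)$. A union bound over the subroutines controls the failure probability.
\end{proof}

\begin{thm}\label{thm:main}
Let $A\in\R^{n\times d}$ have full column rank and a block-encoding with normalization $\alpha$. Let $b=Ax\ne0$ have known norm and a block-encoding with normalization $\|b\|$. Suppose that $\Lambda\ge\max(2,\Lambda(A))$ is given. There is a quantum algorithm that, with probability $1-p$, outputs a classical vector $\tilde x$ with $\|\tilde x-x\|\le\eps\|x\|$. It uses the block-encodings $\tO(\Lambda/\eps)$ times and performs $\tO(\Lambda/\eps)$ other operations.
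\end{thm}

\begin{proof}
Rescale so that $\alpha=1$. Then $\|b\|\le\|x\|\le\Lambda\|b\|$. Start with $t=\Lambda\|b\|$ and run Algorithm \ref{alg:solve} with $\eta=1/10$. If $\|\tilde x\|\le0.3t$, then $\|x\|\le t/2$, so we halve $t$ and repeat. Otherwise $t/5\le\|x\|\le t$. This happens after $O(\log\Lambda)$ rounds. A final run with $\eta=\eps/5$ gives the result.
\end{proof}

\section{Applications to explicit systems and ridge regressions}\label{sec:app}

In this section $A$ is given by its nonzero entries and $b$ is a classical vector. We assume that $A$ has no zero rows or columns, so that $\nnz(A)\ge\max(n,d)$. The normalization $\alpha$ is either choice in Lemma \ref{lem:explicit}. Residuals can now be computed classically, which makes the dependence on $\eps$ logarithmic.

\subsection{Solving linear systems to high accuracy}

\begin{thm}\label{thm:explicit}
Let $A$ have full column rank, let $b=Ax$, and let $\Lambda\ge\max(2,\Lambda(A))$ be given. With probability $1-p$, a vector $\tilde x$ with $\|\tilde x-x\|\le\eps\|x\|$ can be computed in quantum time $\tO(\nnz(A)+\Lambda)$.
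\end{thm}

\begin{proof}
Rescale so that $\alpha=1$, and build the block-encoding of Lemma \ref{lem:explicit}. We maintain $x_k$ with $\|x-x_k\|\le t_k:=2^{-k}\Lambda\|b\|$, starting from $x_0=0$. Compute and store the residual $r=b-Ax_k=A(x-x_k)$. If $r=0$, we are done. Otherwise apply Proposition \ref{prop:solve} to the right-hand side $r$, with $t=t_k$ and $\eta=1/2$, and add its output to $x_k$. This gives $x_{k+1}$ in time $\tO(\nnz(A)+\Lambda)$. After $\lceil\log_2(\Lambda/\eps)\rceil$ rounds the error is at most $\eps\|b\|\le\eps\|x\|$.
\end{proof}

\begin{cor}\label{cor:examples}
Let $H$ be a symmetric $n\times n$ matrix with $\|H\|\le1$ and at most $s\ge1$ nonzero entries per row, and let $0<\gamma\le1$. In each case below, Problem \ref{prob:system} is solved for every $b$ in the stated quantum time.
\begin{enumerate}
\item $A=H-zI$, for all $z\in[-1,1]$ outside a set of measure at most $\gamma$ that depends only on $H$ and $\gamma$: time $\tO(sn+\sqrt s\,n/\gamma)$.
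\item $A=H+V$, where $V$ is diagonal with independent entries uniform in $[-\gamma,\gamma]$: time $\tO(sn+\sqrt s\,n/\gamma)$, with probability $0.99$ over $V$.
\item $A$ is $n\times n$ with independent $N(0,1/n)$ entries: time $\tO(n^2)$, with probability $0.99$ over $A$.
\end{enumerate}
\end{cor}

\begin{proof}
In the first two cases $\|A\|_1=\|A\|_\infty\le\sqrt s+1$, so $\alpha=O(\sqrt s)$.

(1) Let $h_1,\dots,h_n$ be the eigenvalues of $H$, and put $\mu=\gamma/4n$. Discard the shifts within $\mu$ of an eigenvalue; they have measure at most $\gamma/2$. The integral of $\sum_i1/|h_i-z|$ over the remaining shifts is at most $2n\ln(2/\mu)$. So, outside a further set of measure $\gamma/2$, this sum is at most $(4n/\gamma)\ln(8n/\gamma)$. Apply Theorem \ref{thm:explicit} with $\Lambda$ equal to $\alpha$ times this number.

(2) By Wegner's estimate \cite{Wegner,AW}, the expected number of eigenvalues of $A$ in an interval of length $\ell$ is $O(n\ell/\gamma)$. Put $\mu=c\gamma/n$ for a small constant $c$. With probability $0.995$, no eigenvalue lies in $[-\mu,\mu]$. The sum of $1/|h|$ over the eigenvalues $h$ with $\mu\le|h|\le2$ has expectation $O((n/\gamma)\ln(2/\mu))$. Now use Markov's inequality and Theorem \ref{thm:explicit}.

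(3) Szarek \cite{Szarek} proved that $\Pr(\sigma_{n+1-k}\le ck/n)\le(Cc)^{k^2}$ for all $k$ and $c>0$, with an absolute constant $C$. For a small constant $c$, a union bound gives $\sum_i1/\sigma_i=O(n\log n)$ with probability $0.995$. Also $\alpha=\|A\|_F=O(\sqrt n)$ with probability $0.995$. So we may take $\Lambda=\tO(n^{1.5})$.
\end{proof}

\subsection{Solving ridge regressions}\label{sec:ridge}

An inconsistent system does not reduce to a null vector. We use the same grids in a recursion that works in the energy norm, at the price of a subpolynomial factor. Below, $\sigma_1,\dots,\sigma_d$ may include zeros.

\begin{thm}\label{thm:ridge}
Let $\lambda\ge0$, and let $A$ have full column rank if $\lambda=0$. Let $x^*$ minimize $Z(x)=\|Ax-b\|^2+\lambda^2\|x\|^2$. Suppose that we are given $\Lambda\ge2$ with
\[
\Lambda\ge\sum_{i=1}^d\frac{\alpha+\lambda}{\sqrt{\sigma_i^2+\lambda^2}} .
\]
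With probability $1-p$, a vector $\tilde x$ with $Z(\tilde x)-Z(x^*)\le\eps\,(Z(0)-Z(x^*))$ can be computed in quantum time
\[
\tO(\nnz(A)+\Lambda)\cdot2^{O(\sqrt{\log\Lambda})}.
\]
If $\lambda>0$, we can ensure $Z(\tilde x)\le(1+\eps)Z(x^*)$ at the cost of a further factor polylogarithmic in $2+\alpha/\lambda$.
\end{thm}

\begin{proof}
Let $B=(\alpha+\lambda)^{-1}\binom A{\lambda I}$, which has a block-encoding with normalization $1$, and let $M=B^TB$. Then $Mx^*=(\alpha+\lambda)^{-2}A^Tb$ and
\[
Z(x)-Z(x^*)=(\alpha+\lambda)^2\|x-x^*\|_M^2 .
\]
So it suffices to solve systems in $M$ to relative error $\sqrt\eps$ in the norm $\|\cdot\|_M$.

Apply Proposition \ref{prop:grids} to $B$ and set $D_{J+1}=0$. Since $M\succeq\delta_J^2I$, property (b) also holds for $j=J+1$. Put
\[
\ell=\lceil\sqrt{J+1}\rceil\ge2,\qquad\beta=2^{\ell+1}\ge8,\qquad\xi=\beta^{-6}.
\]
Call a procedure $\mathcal S_j$ a \emph{solver for level $j$} if, for every classical vector $c$,
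\[
\|\mathcal S_j(c)-M_j^{-1}c\|_{M_j}\le\xi\,\|c\|_{M_j^{-1}} .
\]
Since $I\preceq M_0\preceq2I$, Richardson iteration gives a classical solver for level $0$ in time $\tO(\nnz(A))$.

Given $\mathcal S_j$ with $j\le J$, we build a solver for level $k=\min(j+\ell,J+1)$. By (b) and the ordering of the $D_j$,
\[
M_k\preceq M_j\preceq2\cdot4^\ell(M+\delta_k^2I)\preceq\beta^2M_k .
\]
Let $F=(D_j-D_k)^{1/2}$, which is diagonal and supported on $S_j$, and let
\[
W=I+FM_k^{-1}F=I+(FB_k^+)(FB_k^+)^T .
\]
We have $F^2\preceq M_j$ and $F^2=M_j-M_k\preceq(\beta^2-1)M_k$, so $\|W\|\le\beta^2$. By Lemma \ref{lem:quot}, $W$ has a block-encoding with normalization $O(\beta^2)$ and cost $\tO(1/\delta_k)=\tO(\beta/\delta_j)$. On input $c$, do the following.
\begin{enumerate}
\item Compute $u=\mathcal S_j(c)$.
\item By tomography on $S_j$, compute $w$ with $\|w-WFu\|\le\xi\beta^2\|Fu\|$.
\item Return $z=\mathcal S_j(c+Fw)$.
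\end{enumerate}

For the analysis, scale so that $\|c\|_{M_k^{-1}}=1$; then $\|c\|_{M_j^{-1}}\le1$. Let $z^*=M_k^{-1}c$ and $w^*=Fz^*$, so that $\|w^*\|\le\beta$. The identities $M_j=M_k+F^2$ and $M_k^{-1}=M_j^{-1}+M_k^{-1}F^2M_j^{-1}$ give
\[
z^*=M_j^{-1}(c+Fw^*),\qquad w^*=WFM_j^{-1}c .
\]
From $F^2\preceq M_j$ we get $\|Fu-FM_j^{-1}c\|\le\xi$ and $\|Fu\|\le2$. Hence $\|w-w^*\|\le3\beta^2\xi\le1$. The same inequality $F^2\preceq M_j$ gives $\|Fg\|_{M_j^{-1}}\le\|g\|$ for every $g$. Therefore
\[
\|z-z^*\|_{M_k}\le\|z-z^*\|_{M_j}\le\xi\|c+Fw\|_{M_j^{-1}}+\|w-w^*\|\le\xi(\beta+2)+3\beta^2\xi\le\beta^{-3}.
\]
Repeat the three steps on the residual $c-M_kz$ and add the result to $z$. The relative error drops to $\beta^{-6}=\xi$, which defines $\mathcal S_k$.

One call of $\mathcal S_k$ makes four calls of $\mathcal S_j$. By Lemma \ref{lem:tomo} and (c), its remaining cost is
\[
\tO\big(\nnz(A)+\beta^7|S_j|/\delta_j\big)=\tO\big(\nnz(A)+\beta^7\Lambda\big).
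\]
The recursion has depth $\lceil(J+1)/\ell\rceil\le\ell$, and $4^\ell\beta^7=2^{O(\sqrt{\log\Lambda})}$. This bounds the cost of $\mathcal S_{J+1}$, which is a solver for $M$. Iterative refinement with $O(\log(2/\eps))$ calls of it gives the first claim. The failure probabilities of the tomography steps are handled by a union bound.

Finally, $Z(0)-Z(x^*)\le(\alpha+\lambda)^2\|x^*\|^2$ and $Z(x^*)\ge\lambda^2\|x^*\|^2$. Replacing $\eps$ by $\eps\lambda^2/(\alpha+\lambda)^2$ gives the second claim.
\end{proof}

For example, suppose that $\alpha=O(1)$ and $\sigma_{d+1-k}=\Omega(k/d)$ for all $k$, and that $\eps$ and $p$ are inverse polynomial. Then the first guarantee of Theorem \ref{thm:ridge} is reached in time $\nnz(A)^{1+o(1)}$, for every $\lambda\ge0$.

\section{Lower bound analysis}\label{sec:lower}

We show that Theorem \ref{thm:main} is optimal for each spectrum separately. The hard instances are diagonal. The proof is a weighted adversary argument \cite{Amb02}, in which each coordinate is weighted by the cost of learning it.

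\begin{thm}\label{thm:lower}
Let $1\ge s_1\ge\dots\ge s_d>0$ and $0<\eps\le1/60$. There are a fixed vector $b$ and a family of $d\times d$ matrices $A$ with $s_i/2\le\sigma_i(A)\le3s_i/4$, each given by a block-encoding with normalization $1$, with the following property. Any quantum algorithm that solves Problem \ref{prob:system} on this family with probability at least $2/3$ uses the block-encoding at least
\[
\frac1{750\,\eps}\sum_{i=1}^d\frac1{s_i}=\Omega(\Lambda(A)/\eps)
\]
times in the worst case.
\end{thm}

\begin{proof}
Let $L=\sum_i1/s_i$, $w_i=1/(s_iL)$ and $\mu=30\eps\le1/2$. For $z\in\{0,1\}^d$, put $a_i=s_i(1+\mu z_i)/2$ and
\[
A_z={\rm diag}(a_1,\dots,a_d),\qquad U_z=\bigoplus_{i=1}^d\begin{pmatrix}a_i&\sqrt{1-a_i^2}\\ \sqrt{1-a_i^2}&-a_i\end{pmatrix},\qquad b_i=\frac{s_i\sqrt{w_i}}2 .
\]
Then $U_z$ is a self-inverse block-encoding of $A_z$. Flipping $z_i$ changes only its $i$-th block. Since $a_i\le3/4$, the change has norm at most $(\mu s_i/2)/\sqrt{1-9/16}\le\mu s_i$.

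The solution has entries $x_i=\sqrt{w_i}/(1+\mu z_i)$, so $\|x\|\le1$. The two possible values of $x_i$ differ by at least $2\mu\sqrt{w_i}/3$. Guess $z_i$ by rounding $\tilde x_i$ to the nearer value. If $\|\tilde x-x\|\le\eps\|x\|$, the wrongly guessed indices have total weight $\sum w_i\le9\eps^2/\mu^2=0.01$. So for uniform $z$, and $i$ drawn with probabilities $w_i$, the guess of $z_i$ is wrong with probability at most $1/3+0.01<0.35$.

Purify the algorithm, and let $\psi_z$ be its current state on input $z$. Write $z^i$ for $z$ with bit $i$ flipped, and consider
\[
\Phi=\sum_iw_i\,\E_z\big|\langle\psi_z,\psi_{z^i}\rangle\big| .
\]
Initially $\Phi=1$. If two equally likely pure states are distinguished with error probability $q$, their overlap is at most $2\sqrt{q(1-q)}$. This function is concave, and increasing on $[0,1/2]$. So at the end $\Phi\le2\sqrt{0.35\cdot0.65}<0.96$.

Only uses of $U_z$ change $\Phi$. Let $\Pi_i$ project onto the $i$-th block of the query register. One use, controlled or not, changes $\Phi$ by at most
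\[
\sum_iw_i\mu s_i\,\E_z\big[\|\Pi_i\psi_z\|\,\|\Pi_i\psi_{z^i}\|\big]\le\frac\mu L\,\E_z\sum_i\|\Pi_i\psi_z\|^2\le\frac\mu L .
\]
Hence at least $0.04L/\mu=L/(750\eps)$ uses are needed.
\end{proof}

This bound concerns access through a block-encoding. It does not rule out faster algorithms for explicitly given matrices.

\section{Conclusions}

Up to logarithmic factors, the number of block-encoding queries needed for a vector solution of a consistent system of full column rank is $\eps^{-1}\sum_i\alpha/\sigma_i$. Given QRAM, the same method solves large classes of ill-conditioned explicit systems in nearly linear time. It brings no gain when a constant fraction of the singular values are comparable to the smallest one.

Three questions remain. Can the factor $2^{O(\sqrt{\log\Lambda})}$ in Theorem \ref{thm:ridge} be made polylogarithmic? Can any part of the speedup in Corollary \ref{cor:examples} be obtained without QRAM? Is there a classical method that applies the transfer matrices $P_j$ fast enough to solve general sparse shifted systems in subquadratic time?

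\end{document}
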